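# No Uniform Fluctuation Bound for the Critically Regularized Iteration of Monotone Mappings in Non-Hilbert Lebesgue–Bochner Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth real Banach space, and let $A:E\to E^*$ be a bounded maximal monotone mapping with a zero. Camara, Sene and Djitte proved that $Jx_{n+1}=Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)$ converges strongly when the steps are small and $\theta_n$ varies slowly. We ask how far slow variation can be relaxed, for nonincreasing parameters satisfying their other conditions. Put $\eta_n=(\theta_{n+1}^{-1}-\theta_n^{-1})/\lambda_n$. If $\eta_n\to0$, the number of $\varepsilon$-fluctuations of $\{x_n\}$ has a bound that depends on $A$ only through bounds on $x_n$, $Ax_n$ and a zero. Our main result is that this fails at the next scale, $\eta_n\asymp1$ with regular steps, in every such space of the form $L_p(0,1;X)$ that is not a Hilbert space. There, uniformly Lipschitz monotone mappings produce of order $\lambda_1+\dots+\lambda_n$ fluctuations of a fixed size in $n$ steps, the largest order possible. A single mapping can have a convergent orbit whose number of $\varepsilon$-fluctuations grows arbitrarily fast as $\varepsilon\to0$. In Hilbert space the uniform bound survives.

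**Mathematics Subject Classification:** 47H05, 47J25, 46B20

**Keywords:** Maximal monotone mapping, iterative regularization, fluctuations, lower bound

## 1 Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, with normalized duality mapping $J:E\to E^*$ and modulus of convexity $\delta_E$. A mapping $A:E\to E^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in E$. It is *maximal monotone* if its graph has no proper monotone extension, which holds whenever $A$ is monotone and continuous. Zeros of $A$ can be approximated without resolvents by

$$x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)\big),\qquad n\ge1. \tag{1.1}$$

In Hilbert space this scheme goes back to Bruck [5]. In Banach spaces it was studied by Chidume and Idu [8] and by Mendy, Sene and Djitte [16]. Our starting point is the following theorem.

**Theorem 1.1** (Camara, Sene and Djitte [6]). *Let $A$ be bounded and maximal monotone, with a zero, and let $\lambda_n,\theta_n\in(0,1)$. For suitable constants $M_0,K_0,\gamma_0>0$, assume that*

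1. *$\theta_n\to0$ and $\sum\lambda_n\theta_n=\infty$;*
2. *$\delta_E^{-1}(M_0\lambda_n)=o(\theta_n)$, and $\delta_E^{-1}(M_0\lambda_n)\le\gamma_0\theta_n$ for all $n$;*
3. *$K_0(\theta_{n-1}/\theta_n-1)\in(0,1)$ and $\delta_E^{-1}\big(K_0(\theta_{n-1}/\theta_n-1)\big)=o(\lambda_n\theta_n)$.*

*Then $\{x_n\}$ converges strongly to a zero of $A$.*

We study the third hypothesis. For nonincreasing parameters it implies that

$$\eta_n:=\frac1{\lambda_n}\Big(\frac1{\theta_{n+1}}-\frac1{\theta_n}\Big)$$

tends to $0$. We call the next scale, $\eta_n\asymp1$, *critical*. For power sequences it means $\lambda_n\theta_n\asymp1/n$. In Hilbert space, critical regularization gives fast rates for the residual (Boţ and Nguyen [4], Chen [7]).

The scheme has no rate of convergence independent of $A$, as $A=\mu(J-Jx^*)$ with small $\mu$ shows. A standard substitute is a bound on the number of $\varepsilon$-fluctuations, that is, of successive displacements of size at least $\varepsilon$. For linear ergodic averages, Jones, Ostrovskii and Rosenblatt [11] obtained such a bound in Hilbert space, and Avigad and Rute [3] obtained bounds in $p$-uniformly convex spaces. For Bruck's iteration in Hilbert space, Körnlein and Kohlenbach [13] gave a rate of metastability, which is a weaker kind of uniformity [3, 12].

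We show that for (1.1) the passage from Hilbert space to uniformly convex spaces breaks down at the critical scale. Consider nonincreasing parameters satisfying the asymptotic requirements in the first two hypotheses, and orbits with fixed bounds on $x_n$, $Ax_n$ and a zero. These orbits all converge. Their fluctuations are uniformly bounded if $\eta_n\to0$, and also at the critical scale if $E$ is a Hilbert space (Theorem 3.1). The main result, Theorem 3.3, concerns critical parameters with regular steps. In every non-Hilbert space $L_p(0,1;X)$, orbits of Lipschitz mappings then oscillate as often as the step sizes permit. This includes $L_p$ for all $p\ne2$, and renormings of Hilbert space with arbitrarily small distortion.

The construction borrows the classical adiabatic invariance of the ratio of energy to frequency [2, §52]. In a non-Euclidean norm, a slowly moving background can raise the frequency of a small oscillation, and hence its energy. We then pass the oscillation to a larger block of coordinates and repeat. As in the example of Genel and Lindenstrauss [10], the orbit is prescribed first and the mapping comes from Kirszbraun's theorem.

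## 2 Preliminaries

Throughout, $E$ is as in the introduction, $\dim E\ge2$, and $\{\lambda_n\},\{\theta_n\}$ are nonincreasing sequences in $(0,1)$. Put

$$\alpha_n=\lambda_n\theta_n,\qquad t_n=1+\sum_{k<n}\lambda_k .$$

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

A sequence has $k$ *$\varepsilon$-fluctuations* if there are $m_1<n_1\le m_2<\dots\le m_k<n_k$ with $\|x_{n_l}-x_{m_l}\|\ge\varepsilon$ for all $l$. An *$M$-orbit* is a sequence generated by (1.1) for some maximal monotone $A:E\to E^*$ with a zero $x^*$, such that

$$\|x^*\|\le M,\qquad \|x_n\|\le M,\qquad \|Ax_n\|\le M\quad(n\ge1).$$

Every sequence covered by Theorem 1.1 is an $M$-orbit for some $M$. Let $\mathcal N(\varepsilon,M,n)$ be the largest number of $\varepsilon$-fluctuations among the first $n$ terms of an $M$-orbit.

Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Since $\|Jx_{n+1}-Jx_n\|\le3M\lambda_n$, we always have

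$$\mathcal N(\varepsilon,M,n)\le C(\varepsilon,M)\,t_n. \tag{2.1}$$

Alber's functional $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$ is nonnegative and satisfies

$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle Jy-Jz,x-y\rangle. \tag{2.2}$$

**Lemma 2.1** (Alber and Ryazantseva [1, §1.6]). *On each ball of $E$, both $\langle Jx-Jy,x-y\rangle$ and $\phi(x,y)$ are at least $c\,\delta_E(c\|x-y\|)$, for some $c>0$.*

The ratio $\delta_E(\varepsilon)/\varepsilon$ is nondecreasing [14, §1.e]. Hence Lemma 2.1 gives, for every $M$-orbit,

$$\|x_{n+1}-x_n\|\le C(M)\,\delta_E^{-1}(\lambda_n). \tag{2.3}$$

For $\sigma>0$, the equation $Ay+\sigma(Jy-Jx_1)=0$ has a unique solution $y(\sigma)$, which converges strongly to a zero of $A$ as $\sigma\to0$ (see [1] and [6, Lemma 2.9]). Put $H(\sigma)=\phi(y(\sigma),x_1)$ and

$$\ell_\sigma(x)=2\langle Jy(\sigma)-Jx_1,x-y(\sigma)\rangle=\phi(x,x_1)-\phi(x,y(\sigma))-H(\sigma). \tag{2.4}$$

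**Lemma 2.2.** *Let $\|x_1\|,\|x^*\|\le M$, where $Ax^*=0$. Then $\|y(\sigma)\|\le3M$, and*

$$\phi(y(\sigma'),y(\sigma))\le H(\sigma')-H(\sigma)\qquad(0<\sigma'<\sigma).$$

*In particular, $y_n:=y(\theta_n)$ has at most $C/\delta_E(c\varepsilon)$ $\varepsilon$-fluctuations for $0<\varepsilon\le 1$, with $c,C$ depending only on $E$ and $M$.*

**Proof.** Monotonicity gives $\langle Jy(\sigma)-Jx_1,y(\sigma)-x^*\rangle\le0$, whence the first bound. With $y=y(\sigma)$ and $y'=y(\sigma')$, it also gives $\sigma\ell_\sigma(y')+\sigma'\ell_{\sigma'}(y)\ge0$. By (2.4) this reads

$$(\sigma-\sigma')\big(H(\sigma')-H(\sigma)\big)\ge\sigma\phi(y',y)+\sigma'\phi(y,y'),$$

which implies the second bound. The last assertion follows from Lemma 2.1 and $0\le H\le16M^2$. □

**Lemma 2.3.** *Let $\xi_n,v_n$ belong to a real Hilbert space $\mathcal H$, and suppose that $(v_m-v_n,\xi_m-\xi_n)\ge c\|v_m-v_n\|^2$ for all $m,n$. Then there is a monotone, $1/c$-Lipschitz mapping $B:\mathcal H\to\mathcal H$ with $B\xi_n=v_n$ for all $n$.*

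**Proof.** The map $\xi_n\mapsto\xi_n-2cv_n$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [18], it has a nonexpansive extension $T$ to $\mathcal H$. Take $B=(I-T)/(2c)$. □

## 3 Main results

We use the following conditions.

**(i)** $\theta_n\to0$ and $\sum\alpha_n=\infty$.

**(ii)** $\delta_E^{-1}(\lambda_n)=o(\theta_n)$.

**(iii)** $\eta_n\to0$.

**(iv)** For some $K$ and all $n$: $\ K^{-1}\le\eta_n\le K$, $\ \lambda_n\le K\theta_n$, and $\lambda_n-\lambda_{n+1}\le K\lambda_n\theta_n^2$.

Inserting a constant $M_0$ in (ii) gives an equivalent condition, because $\delta_E(\varepsilon)/\varepsilon$ is nondecreasing. Under (i) and (iv), we have $t_n\to\infty$ and

$$\theta_n\asymp\frac1{t_n},\qquad \theta_n-\theta_{n+1}\asymp\frac1{t_n}-\frac1{t_{n+1}}\asymp\frac{\lambda_n}{t_n^2}. \tag{3.1}$$

We first prove the upper bounds against which the main result is measured. The proof uses Bruck's comparison with the path $y(\sigma)$ and a count by blocks as in [3]. For Hilbert space flows, the analogue of part (a) is in Cominetti, Peypouquet and Sorin [9].

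**Theorem 3.1.** *Assume (i) and (ii).*

*(a) Every $M$-orbit converges strongly to a zero of $A$.*

*(b) If (iii) holds, then $\sup_n\mathcal N(\varepsilon,M,n)<\infty$ for all $\varepsilon,M>0$.*

*(c) The same bound holds if $E$ is a Hilbert space and (iv) holds.*

**Proof.** Constants depend only on $E$, $M$ and the parameters. Put $w_n=Ax_n+\theta_n(Jx_n-Jx_1)$ and $y=y(\sigma)$. By (2.2),

$$\phi(y,x_{n+1})\le\phi(y,x_n)-2\lambda_n\langle w_n,x_{n+1}-y\rangle .$$

Monotonicity gives $2\langle Ax_n,x_n-y\rangle\ge-\sigma\ell_\sigma(x_n)$. Also, $2\langle Jx_n-Jx_1,x_n-y\rangle=\phi(x_n,y)+\phi(y,x_n)+\ell_\sigma(x_n)$. Using (2.3), we obtain

$$\phi(y,x_{n+1})\le(1-\alpha_n)\phi(y,x_n)-\alpha_n\phi(x_n,y)+\lambda_n(\sigma-\theta_n)\ell_\sigma(x_n)+\alpha_ne_n, \tag{3.2}$$

where $e_n=C\sup_{k\ge n}\delta_E^{-1}(\lambda_k)/\theta_k\to0$. For $m<N$, write $s_{mN}=\sum_{n=m}^{N-1}\alpha_n$.

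(a) Take $\sigma=2\theta_m$ and $\sigma'=\theta_N$. For $m\le n\le N$, the weights $\pi_n=(\theta_n-\sigma')/(\sigma-\theta_n)$ lie in $[0,1]$ and are nonincreasing. Put $a_n=\phi(y_N,x_n)+\pi_n\phi(y(\sigma),x_n)$. Add (3.2) for $\sigma'$ to $\pi_n$ times (3.2) for $\sigma$. By (2.4),

$$\ell_\sigma(x)-\ell_{\sigma'}(x)\le H(\sigma')-H(\sigma)+\phi(x,y_N).$$

Hence $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(H(\sigma')-H(\sigma)+2e_m\big)$, and

$$\phi(y_N,x_N)\le C\exp(-s_{mN})+H(\theta_N)-H(2\theta_m)+2e_m. \tag{3.3}$$

The function $H$ is bounded and monotone. Letting $N\to\infty$ and then $m\to\infty$ gives $\phi(y_N,x_N)\to0$, which proves (a).

(b) Since $\theta_n/\theta_{n+1}=1+\eta_n\alpha_n$, we have $1-\theta_N/\theta_m\le s_{mN}\sup_{n\ge m}\eta_n$. Thus (3.2) with $\sigma=\theta_N$ gives

$$\phi(y_N,x_N)\le C\exp(-s_{mN})+Cs_{mN}\sup_{n\ge m}\eta_n+e_m .$$

For large fixed $d$, choose $m=m(N)$ with $d\le s_{mN}\le d+1$. Then $m(N)\to\infty$. It follows that $\|x_N-y_N\|\to0$ uniformly over all $M$-orbits, and Lemma 2.2 applies.

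(c) Let $I_k=\{n:2^k\le t_n<2^{k+1}\}$, so that $\sum_{n\in I_k}\alpha_n\ge c$. For $N\in I_k$ and $m=\min I_{k-d}$, (3.3) gives

$$\|x_N-y_N\|^2\le C\exp(-cd)+\big[H(c2^{-k})-H(C2^{d-k})\big]+2e_m .$$

The brackets sum over $k$ to at most $C(d+1)$. Fix $d$ large in terms of $\varepsilon$. Then $\|x_N-y_N\|\le\varepsilon/4$ outside a bounded number of blocks $I_k$. Lemma 2.2 bounds the number of fluctuations with neither end in an exceptional block, and at most two fluctuations have exactly one end in a given block. It remains to bound the number inside a block.

Let $\bar x$ be piecewise affine with $\bar x(t_n)=x_n$. Fix $s>0$ and put $F(t)=\|\bar x(t+s)-\bar x(t)\|^2$. If $t\in(t_m,t_{m+1})$ and $t+s\in(t_n,t_{n+1})$, then

$$F'(t)\le-2\langle w_n-w_m,x_n-x_m\rangle+C\lambda_m\le-2\theta_mF(t)+C(\theta_m-\theta_n)+C\lambda_m .$$

In Hilbert space, (ii) gives $\lambda_m\le C\theta_m^2$. Thus $F'\le-cF/t+C(s+1)/t^2$, where we may take $c\le1/2$. Integrating $(t^cF)'$ from $s+1$ gives $F(t)\le C((s+1)/t)^c$ for $t\ge s+1$.

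Consequently, $\|x_n-x_m\|\ge\varepsilon$ with $m<n$ forces $t_n-t_m+1\ge c(\varepsilon)t_m$. This bounds the number of fluctuations in $I_k$ uniformly for large $k$. The other blocks contain a fixed finite number of indices. □

For the rest of this section, $E=L_p(0,1;X)$, where $1<p<\infty$ and $X\ne\{0\}$ is uniformly convex and uniformly smooth. Put $q=p/(p-1)$ and $\nu=6q$. Regard

$$\mathcal H=\mathbb R\oplus\ell_2(\mathbb R^2)\oplus\ell_2(\mathbb C)$$

as a real Hilbert space. Its three components will carry a clock, a background and an oscillation. The next lemma is the only place where we use that $E$ is not a Hilbert space.

**Lemma 3.2.** *Suppose that $E$ is not a Hilbert space. There are a bounded linear map $\iota:\mathcal H\to E^*$, a bounded real diagonal operator $D$ on $\ell_2$, numbers $r_0,\beta_0\in(0,1)$, and $C^2$ curves*

$$P,Q:[0,\beta_0]\to\ell_2(\mathbb R^2),\qquad R,G:[0,\beta_0]\to\ell_2(\mathbb R),\qquad \mathcal E:[0,\beta_0]\to[0,\infty),$$

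*whose derivatives of order $l=0,1,2$ are $O(\beta^{3-l})$, with the following properties.*

*(a) If $z,\Lambda>0$, $\Phi\in\mathbb R$ and $u=\iota\big(z,\Lambda P(\beta),\Lambda e^{i\Phi}R(\beta)\big)$, then $\|u\|^q=z^q+\Lambda^q\mathcal E(\beta)$ and*

$$\iota^*J^{-1}u=\|u\|^{2-q}\big(z^{q-1},\Lambda^{q-1}Q(\beta),\Lambda^{q-1}e^{i\Phi}G(\beta)\big).$$

*(b) $DG(\beta)=\beta^\nu R(\beta)$ and $r_0\beta^\nu\le\|G(\beta)\|\le C\beta^{\nu/2}$.*

*(c) $0\le(R(\beta'),G(\beta))\le(R(\beta),G(\beta))=r_0^2\beta^\nu$ for all $\beta,\beta'$.*

**Proof.** *Step 1: a smooth line.* There are $f_0,h_0\in X^*$ such that $\psi_0(a)=\|f_0+ah_0\|^q/q$ is not a polynomial of degree at most two. If $q\ne2$, take $f_0=0$ and $h_0\neq0$. If $q=2$ and no such pair existed, the leading coefficient would always be $\|h_0\|^2/2$. The parallelogram law would then hold in $X^*$, and $E$ would be a Hilbert space.

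A sufficiently fine mollification of $\psi_0$ is not such a polynomial either. It has the form $\psi(a)=\int_0^1\psi_0(a+\xi(y))\,dy$, where $\xi$ is a bounded random variable with a smooth density. Thus

$$\psi(a)=\|f+ah\|^q/q,\qquad f=f_0+\xi h_0,\quad h=h_0,$$

with $f,h\in E^*=L_q(0,1;X^*)$. Translate $f$ along $h$ so that $\psi'''(0)\ne0$. Since $\psi''\ge0$, this forces $\psi''(0)>0$. Rescale $h$ so that $\psi''(0)=2$.

Let $J_*:E^*\to E$ be the derivative of $\|\cdot\|^q/q$. It is positively homogeneous of degree $q-1$, and

$$\langle h,J_*(f+ah)\rangle=\psi'(a),\qquad\langle f,J_*(f+ah)\rangle=q\psi(a)-a\psi'(a). \tag{3.4}$$

*Step 2: a profile.* Give $\mathbb T=\mathbb R/2\pi\mathbb Z$ its probability measure $ds$. Integration by parts shows that

$$\int_{\mathbb T}\psi'(a+r\cos s)e^{is}\,ds=r\,\Gamma(a,r),\qquad\Gamma(a,r):=\int_{\mathbb T}\psi''(a+r\cos s)\sin^2s\,ds. \tag{3.5}$$

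Here $\Gamma(0,0)=1$ and $\partial_a\Gamma(0,0)\ne0$.

Choose a smooth function $r\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}r(k+y)^2=r_0^2$ for all $y$. If $r_0$ is small and $\rho<1$ is close to $1$, the implicit function theorem gives a smooth function $a$ with

$$\Gamma(a(y),r(y))=\rho^{-y}\qquad(|y|<3). \tag{3.6}$$

Choose also $\chi\ge0$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$, all of whose positive powers are smooth. The usual cutoff built from $e^{-1/y}$ will do.

*Step 3: the blocks.* Identify $E$ isometrically with the $\ell_p$-sum of copies of $L_p(\mathbb T;E)$ indexed by $k\ge0$. Then $J^{-1}u=\|u\|^{2-q}J_*\circ u$. Fix a unit vector $u^0$ in the zeroth block of the dual, and put $\gamma=1/(2q)$. Let $\iota\big(z,(b_k,b_k')_{k\ge1},(w_k)_{k\ge1}\big)$ have zeroth block $zu^0$ and $k$th block

$$s\mapsto\rho^{\gamma k}\Big(b_kf+\big(b_k'+\operatorname{Re}(w_ke^{-is})\big)h\Big).$$

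The geometric factor makes $\iota$ bounded. Put $\beta_0=\rho^{1/\nu}$. For $0<\beta\le\beta_0$, define $\tau\ge1$ by $\rho^\tau=\beta^\nu$, and set

$$P(\beta)=\big(\rho^{\gamma k}(\chi,\chi a)(k-\tau)\big)_{k\ge1},\qquad R(\beta)=\big(\rho^{\gamma k}r(k-\tau)\big)_{k\ge1}.$$

With $y=k-\tau$, the $k$th block of the vector $u$ in (a) is

$$\Lambda\rho^{k/q}\chi(y)\Big(f+\big(a(y)+r(y)\cos(s-\Phi)\big)h\Big).$$

Its norm and the means over $s$ of the pairings (3.4) do not depend on $\Phi$. This gives (a) and defines $Q$ and $\mathcal E$. Since $\gamma+1/p=1-\gamma$, formulas (3.5) and (3.6) identify

$$G(\beta)=\big(\rho^{(1-\gamma)k}\rho^{\tau-k}r(k-\tau)\big)_{k\ge1}=\beta^\nu\big(\rho^{-\gamma k}r(k-\tau)\big)_{k\ge1}.$$

Now (b) holds with $D=\operatorname{diag}(\rho^{2\gamma k})$, because $\gamma<1/2$. Part (c) is the Cauchy–Schwarz inequality for $\sum_kr(k-\tau')r(k-\tau)$.

Finally, each of $P,Q,R,G$ has the form $\beta^{\nu\gamma'}(F(k-\tau))_{k\ge1}$, where $\gamma'\in\{\gamma,1-\gamma\}$ and $F$ is smooth with compact support. Likewise $\mathcal E=\beta^\nu\sum_{k\ge1}F(k-\tau)$. Since $\nu\gamma=3$ and $\tau$ is a multiple of $\log\beta$, the derivative bounds follow. All five curves therefore extend by $0$ at $\beta=0$ as $C^2$ curves. □

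**Theorem 3.3.** *Suppose that $E=L_p(0,1;X)$ is not a Hilbert space, and assume (i) and (iv). There are $M,c,T_*>0$ with the following property. Let $(T_j,\mu_j)_{j\ge1}$ be a finite or infinite family with*

$$T_1\ge T_*,\qquad T_{j+1}\ge4T_j,\qquad\mu_j>0,\qquad\sum_j\mu_j\le1.$$

*Then there is a monotone $M$-Lipschitz mapping $A:E\to E^*$ for which (1.1), with $x_1=0$, generates an $M$-orbit converging strongly to a zero of $A$. For every $j$, this orbit has at least $c\mu_j^\nu T_j-1$ fluctuations of size $c\mu_j^\nu$ among the indices $n$ with $T_j\le t_n\le2T_j$.*

**Proof.** We use a small number $\kappa>0$, fixed at the end of Step 3. Until then, constants do not depend on $\kappa$. They never depend on the family $(T_j,\mu_j)$.

*Step 1: the orbit.* Put $T_0=\mu_0=1$ and define the clock

$$Z(t)=2-\kappa\sum_{j\ge0}\frac{\mu_jT_j}{T_j+t},\qquad t\ge1 .$$

Then $1\le Z\le2$, $0<Z'\le\kappa/t$ and $|Z''|\le2Z'/t$. On the *window* $[T_j,2T_j]$, $j\ge1$, we have $Z'\ge\kappa\mu_j/(9T_j)$.

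Fix a smooth function $g$, supported in $[7/6,11/6]$, that increases to $1$, equals $1$ on $[4/3,5/3]$, and then decreases. Put

$$\beta(t)=\kappa\sum_{j\ge1}\mu_jg(t/T_j).$$

Let $L=2+2\sup_nt_n\theta_n$ and $T_*=\max\{L,12\}$. Put $\Lambda(t)=(T_j/t)^L$ on the $j$th window and $\Lambda=1$ elsewhere. If $\beta(t_n)>0$, then $t_n$ and $t_{n+1}$ lie in the same window. The inequality $(1+x)^{-L}\le1-Lx/2$, valid for $0\le Lx\le1$, then gives

$$(1-\alpha_n)\Lambda(t_n)-\Lambda(t_{n+1})\ge\lambda_n\Lambda(t_n)/t_n. \tag{3.7}$$

Define the following functions of $t$, with the curves of Lemma 3.2 evaluated at $\beta(t)$:

$$\begin{gathered}
N=(Z^q+\Lambda^q\mathcal E)^{(2-q)/q},\qquad\zeta=NZ^{q-1},\qquad\omega=N\Lambda^{q-2}\beta^\nu,\\
\bar P=\Lambda P,\qquad\bar R=\Lambda R,\qquad\bar Q=N\Lambda^{q-1}Q,\qquad\bar G=N\Lambda^{q-1}G .
\end{gathered}$$

Thus $D\bar G=\omega\bar R$ and $\omega\asymp\beta^\nu$. Each function $F$ among $\bar P,\bar Q,\bar R,\bar G,\omega,\zeta-Z$ is $C^2$ and vanishes outside the windows. On the $j$th window, the chain rule gives $\|F^{(l)}\|\le C\kappa^3\mu_jT_j^{-l}$. Hence

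$$\|F^{(l)}(t)\|\le C\kappa\,t^{1-l}Z'(t)\qquad(t\ge1,\ l=0,1,2). \tag{3.8}$$

For small $\kappa$ we have $\beta\le\beta_0$, $\omega\le1/2$, $\zeta\ge1/2$ and $\zeta'\ge Z'/2$.

A subscript $n$ will denote the value at $t_n$, with the bar omitted. Write $\partial F_n=(F_{n+1}-F_n)/\lambda_n$. Define phases by $\Phi_1=0$ and $\Phi_{n+1}=\Phi_n+\arcsin(\lambda_n\omega_n)$. Put

$$u_1=0,\qquad u_n=(Z_n,P_n,e^{i\Phi_n}R_n)\quad(n\ge2),\qquad x_n=J^{-1}\iota u_n,\qquad\xi_n=\iota^*x_n .$$

By Lemma 3.2(a), $\xi_n=(\zeta_n,Q_n,e^{i\Phi_n}G_n)$ for $n\ge2$, and $\xi_1=0$.

Let $S$ be the bounded skew operator $S(z,b,w)=(0,0,-iDw)$ on $\mathcal H$. We seek $A$ in the form $A=\iota(B+S)\iota^*$. The sequence $\{x_n\}$ satisfies (1.1) provided that $B\xi_n=v_n$ for all $n$, where

$$v_n=\frac{(1-\alpha_n)u_n-u_{n+1}}{\lambda_n}-S\xi_n .$$

We will verify the hypothesis of Lemma 2.3 for these points.

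*Step 2: estimates for $v_n$.* We have $v_1=(-Z_2/\lambda_1,0,0)$. For $n\ge2$, the identity $DG_n=\omega_nR_n$ cancels the fast rotation and leaves

$$v_n=\big(-Y_n,\ U_n,\ e^{i\Phi_n}(V_n-iW_n)\big),$$

where

$$\begin{aligned}
Y_n&=\theta_nZ_n+\partial Z_n,& U_n&=-\theta_nP_n-\partial P_n,\\
V_n&=-\theta_nR_n-\partial R_n+\frac{\lambda_n\omega_n^2}{1+\sqrt{1-\lambda_n^2\omega_n^2}}\,R_{n+1},& W_n&=\lambda_n\omega_n\,\partial R_n .
\end{aligned}$$

Fix $2\le m<n$, and put

$$\Delta=Z_n-Z_m,\qquad\Theta=\frac1{t_m}-\frac1{t_n},\qquad\Omega=\Phi_n-\Phi_m .$$

The formula for $Z$ gives

$$\kappa\Theta/4\le\Delta\le2\kappa t_m\Theta. \tag{3.9}$$

Also, $Y_k-Y_{k+1}=(\theta_k-\theta_{k+1})Z_k+O(\kappa\lambda_k/t_k^2)$. By (3.1) and (3.8), for small $\kappa$,

$$Y_m-Y_n\asymp\Theta,\qquad\zeta_n-\zeta_m\ge\Delta/2,\qquad\|Q_m-Q_n\|+\|G_m-G_n\|\le C\Delta. \tag{3.10}$$

Consider the scalar coefficients $\theta_k$, $\lambda_k\omega_k$ and $\lambda_k\omega_k^2/(1+\sqrt{1-\lambda_k^2\omega_k^2})$. By (iv) and (3.8), each has size $O(1/t_k)$ and increments $O(\lambda_k/t_k^2)$. Moreover, $Z'\asymp Z'(t_k)$ on $[t_k,t_{k+2}]$, and

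$$\|\partial F_{k+1}-\partial F_k\|\le2\lambda_k\sup_{[t_k,t_{k+2}]}\|F''\|.$$

So (3.8) shows that $U_k,V_k,W_k$ have size $O(Z'(t_k))$ and increments $O(\lambda_kZ'(t_k)/t_k)$. Summing the increments gives

$$\|F_m\|\le C\kappa/t_m,\qquad\|F_m-F_n\|\le C\Delta/t_m\qquad(F=U,V,W). \tag{3.11}$$

Next put $d_k=(V_k,G_k)$. We have $\lambda_kV_k=(1-\alpha_k)R_k-\sqrt{1-\lambda_k^2\omega_k^2}\,R_{k+1}$. Thus Lemma 3.2(c) and (3.7) give the first of the estimates

$$d_k\ge c\,\omega_k/t_k,\qquad\|G_k\|\le C\sqrt{\omega_k},\qquad\|W_k\|\le C\omega_k/t_k. \tag{3.12}$$

The other two follow from Lemma 3.2(b) and (3.8).

*Step 3: monotonicity.* Direct expansion shows that the third component contributes to $(v_m-v_n,\xi_m-\xi_n)$ exactly

$$(1-\cos\Omega)(d_m+d_n)+\cos\Omega\,(V_m-V_n,G_m-G_n)+\sin\Omega\,\big[(W_m-W_n,G_m)+(W_m,G_n-G_m)\big].$$

By (3.10)–(3.12), the bracket has absolute value at most $C\sqrt{\omega_m}\,\Delta/t_m\le C\Delta\sqrt{d_m/t_m}$. Since $\sin^2\Omega\le2(1-\cos\Omega)$, the last term has absolute value at most

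$$\tfrac12(1-\cos\Omega)d_m+C\Delta^2/t_m .$$

The middle term and the contribution $(U_m-U_n,Q_m-Q_n)$ of the second component are also $O(\Delta^2/t_m)$. The first component contributes $(Y_m-Y_n)(\zeta_n-\zeta_m)\ge c\Theta\Delta$. By (3.9), $\Delta^2/t_m\le2\kappa\Theta\Delta$. Hence, for small $\kappa$,

$$(v_m-v_n,\xi_m-\xi_n)\ge c\,\Theta\Delta+\tfrac12(1-\cos\Omega)(d_m+d_n). \tag{3.13}$$

For pairs involving the first index, use $Y_n\le Y_2\le\theta_2Z_2+\kappa$. For small $\kappa$ and all $n\ge2$,

$$(v_n-v_1,\xi_n-\xi_1)=(Z_2/\lambda_1-Y_n)\zeta_n+(U_n,Q_n)+d_n\ge\tfrac12(1-\theta_2)-C\kappa\ge c. \tag{3.14}$$

We now fix $\kappa$ so small that all the preceding estimates hold.

*Step 4: the mapping.* By (3.9)–(3.11),

$$\|v_m-v_n\|^2\le C\Theta^2+C(1-\cos\Omega)/t_m^2\qquad(2\le m<n).$$

We claim that

$$(1-\cos\Omega)/t_m^2\le C\Theta^2+C(1-\cos\Omega)(d_m+d_n). \tag{3.15}$$

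If $t_n\ge7t_m/6$, then $\Theta\ge1/(7t_m)$ and the claim is clear. Otherwise $[t_m,t_n]$ meets at most one window and contains no interval $[4T_j/3,5T_j/3]$. So $\beta$ is monotone on $[t_m,t_n]$, and

$$0\le\Omega\le C(t_n-t_m)(\omega_m+\omega_n).$$

If $\omega_m+\omega_n\le1/t_m$, this gives $\Omega/t_m\le C\Theta$. If $\omega_m+\omega_n>1/t_m$, then (3.12) gives $t_m^{-2}\le C(d_m+d_n)$. In both cases (3.15) follows.

Now $\Theta^2\le C\Theta\Delta$ by (3.9), and $\{v_n\}$ is bounded. Thus (3.13)–(3.15) yield

$$(v_m-v_n,\xi_m-\xi_n)\ge c\|v_m-v_n\|^2\qquad\text{for all }m,n\ge1 .$$

Take $B$ from Lemma 2.3. Then $A=\iota(B+S)\iota^*$ is monotone and $C$-Lipschitz, and it generates $\{x_n\}$. Both $\|x_n\|$ and $\|Ax_n\|$ are at most $C$. Since $\beta(t)\to0$, we have $x_n\to x^*:=J^{-1}(2u^0)$ and $Ax_n=\iota(v_n+S\xi_n)\to0$. Hence $Ax^*=0$.

*Step 5: the fluctuations.* For $t_n\in[4T_j/3,5T_j/3]$ we have $\beta(t_n)=\kappa\mu_j$. There, $\omega_n\ge c\mu_j^\nu$, and the $G_n$ are positive multiples of one vector, with $\|G_n\|\ge c\mu_j^\nu$. Over these indices the phase advances by at least $c\mu_j^\nu T_j$, in steps of at most $\pi/6$.

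We can therefore select at least $c\mu_j^\nu T_j-1$ successive pairs $m<n$ with $\pi/2\le\Phi_n-\Phi_m\le2\pi/3$. For each pair,

$$\|\iota\|\,\|x_n-x_m\|\ge\|e^{i\Phi_n}G_n-e^{i\Phi_m}G_m\|\ge\|G_m\|\ge c\mu_j^\nu .\qquad\square$$

**Corollary 3.4.** *Suppose that $E=L_p(0,1;X)$ is not a Hilbert space, and assume (i) and (iv).*

*(a) For every sufficiently large $M$ and sufficiently small $\varepsilon$, we have $\mathcal N(\varepsilon,M,n)\asymp t_n$ as $n\to\infty$. The lower bound is attained by mappings with a common Lipschitz constant.*

*(b) For every nonincreasing $\Psi:(0,1)\to(0,\infty)$, there is a Lipschitz monotone mapping with an orbit that converges strongly to a zero and has at least $\Psi(\varepsilon)$ $\varepsilon$-fluctuations for all small $\varepsilon$.*

**Proof.** For (a), use one window with $\mu_1=1$ and $T_1=t_n/2$, together with (2.1). For (b), put $\mu_j=2^{-j}$ and $\varepsilon_j=c\mu_j^\nu$, where we may assume $c\le1$. Choose $T_j$ so large that $\varepsilon_jT_j-1\ge\Psi(\varepsilon_{j+1})$. The $j$th window then gives the assertion for $\varepsilon_{j+1}\le\varepsilon\le\varepsilon_j$. □

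With $\Psi(\varepsilon)=e^{1/\varepsilon}$, the orbit in (b) has infinite $r$-variation for every $r<\infty$. That is, the sums $\sum_k\|x_{n_{k+1}}-x_{n_k}\|^r$ are unbounded over increasing sequences $\{n_k\}$. Combining (a) with Theorem 3.1(c) gives a characterization.

**Corollary 3.5.** *Assume (i), (ii) and (iv). Then $E=L_p(0,1;X)$ is a Hilbert space if and only if $\sup_n\mathcal N(\varepsilon,M,n)<\infty$ for all $\varepsilon,M>0$.*

## 4 Application and examples

The lower bound passes to many other spaces, at the cost of the common Lipschitz constant.

**Theorem 4.1.** *Let $E$ be uniformly convex and uniformly smooth, and suppose that $\ell_q$ is finitely representable in $E^*$ for some $q\in(1,\infty)\setminus\{2\}$. Assume (i) and (iv). Then $\mathcal N(\varepsilon,M,n)\asymp t_n$ as $n\to\infty$, for every sufficiently large $M$ and sufficiently small $\varepsilon$.*

**Proof.** Let $p=q/(q-1)$. Take $A$ and $\{x_n\}$ from Theorem 3.3 in $L_p(0,1)$, with one window and $\mu_1=1$. From some index $n_1$ on, $Jx_n=Z_nu^0$ and $Ax_n=-Y_nu^0$. So all the vectors $Jx_n$ and $Ax_n$ lie in a finite-dimensional subspace $F$ of $L_q$.

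Since $L_q$ is finitely representable in $\ell_q$, there are linear embeddings $I:F\to E^*$ arbitrarily close to isometric. Put $x_n'=J_E^{-1}IJx_n$. Then $I^*x_n'$ is the gradient of $\frac12\|I\cdot\|^2$ at $Jx_n$. In finite dimensions, if differentiable convex functions converge pointwise to a differentiable function, their gradients converge uniformly on compact sets [17, Theorem 25.7]. We can therefore make $I^*x_n'$ as close to $x_n|_F$ as we wish, uniformly in $n$.

For $m<n$, consider

$$\langle Ax_m-Ax_n,\ I^*x_m'-I^*x_n'\rangle .$$

If $m\ge n_1$, this equals $\|Iu^0\|^2(Y_m-Y_n)(Z_n-Z_m)$, which is at least $c\|Ax_m-Ax_n\|^2$ by (3.9) and (3.10). Over the pairs with $m<n_1$, it has a positive lower bound by (3.13) and (3.14), provided $I$ is close enough to an isometry.

Apply Lemma 2.3 with any Euclidean structure on $F$. It gives a monotone Lipschitz map $B':F^*\to F$ with $B'I^*x_n'=Ax_n$. The mapping $IB'I^*$ generates $\{x_n'\}$ and vanishes at its limit, so $\{x_n'\}$ is a $2M$-orbit. By uniform continuity of the duality mappings and their inverses, each fluctuation from Theorem 3.3 gives a fluctuation of $\{x'_n\}$ whose size is bounded below independently of $T_1$. Take $T_1=t_n/2$ and use (2.1). □

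For $p\ne2$, Theorem 4.1 covers $\ell_p$ and $W^{m,p}$ with its usual norm. Indeed, disjointly supported functions span an isometric copy of $\ell_p$ that is the range of a projection of norm one. By the Maurey–Pisier theorem [15], it covers every uniformly convex and uniformly smooth $E$ whose dual fails to have type $r$ for some $r<2$, or cotype $r$ for some $r>2$.

**Example 4.2.** Let $E=L_p(0,1)$ or $\ell_p$, with $1<p<\infty$, and put $\bar p=\max\{p,2\}$. As in [6, Example 4.3], take

$$\lambda_n=(n+1)^{-a},\qquad\theta_n=(n+1)^{-b},\qquad0<b<a/\bar p .$$

Since $\delta_E(\varepsilon)\asymp\varepsilon^{\bar p}$, condition (ii) holds. Condition (i) holds exactly when $a+b\le1$, whereas Theorem 1.1 requires $a+b<1/\bar p$. We have $\eta_n\sim b\,n^{a+b-1}$, so (iii) holds when $a+b<1$. When $a+b=1$, we have $b<1/2$ and $\lambda_n-\lambda_{n+1}\le\lambda_n/(n+1)\le\lambda_n\theta_n^2$, so (iv) holds.

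Thus every $M$-orbit converges for $a+b\le1$. For large $M$ and small $\varepsilon$, the worst number of $\varepsilon$-fluctuations in $n$ steps is as follows.

| | $p=2$ | $p\ne2$ |
|---|---|---|
| $a+b<1$ | bounded | bounded |
| $a+b=1$ | bounded | of exact order $n^{b}$ |

**Example 4.3.** Conditions (i), (ii) and (iv) are compatible in every uniformly convex space. Starting from $t_1=1$, put

$$\theta_n=\frac1{2t_n},\qquad\lambda_n=\int_{t_n}^\infty\delta_E(s^{-2})\,s^{-2}\,ds .$$

Then $t_n\to\infty$, $\eta_n=2$, $\lambda_n\le\delta_E(t_n^{-2})/t_n$ and $\lambda_n-\lambda_{n+1}\le\lambda_n/t_n^2$. So Corollary 3.5 is never vacuous.

In particular, it applies to $E=L_2(0,1;\ell_r^2)$ with $r\ne2$ close to $2$. This space is as close to a Hilbert space in Banach–Mazur distance as we wish, yet it has no uniform fluctuation bound for these parameters.
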